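# On the Last Iterate of Stochastic Gradient Langevin Dynamics: Sharp Complexity and a Step Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Langevin dynamics (SGLD) is usually run for a prescribed number of steps, and its last iterate is returned. Chen, Du and Tong (2020) bound the time at which SGLD first *visits* an approximate stationary point. We determine what it costs to *be* at such a point at the prescribed time. Under their smoothness and fourth moment assumptions, SGLD with the best constant step size and volatility needs $\tilde\Theta(d^{5/4}\epsilon^{-11/2})$ iterations. The bounds also match in the smoothness, the noise level and the initial gap, and the upper bound extends to second order stationary points. For step sizes $\eta_0n^{-\alpha}$ and losses with bounded derivatives we find a phase transition. Late iterates are uniformly near stationary if $\alpha>1/7$, and no choice of $\eta_0$ and volatility achieves this if $\alpha<1/7$. Both exponents come from one mechanism: unbiased gradient noise can drive a ratchet that keeps time and stores energy.

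## 1 Introduction

Gaussian noise is often added to stochastic gradient descent (SGD) on nonconvex problems. A standard way to do so is stochastic gradient Langevin dynamics (Welling and Teh, 2011). To minimize a nonnegative function $F(x)=\mathbb E f(x,\omega)$ over $\mathbb R^d$, it iterates

$$X_{n+1}=X_n-\eta_{n+1}\nabla f(X_n,\omega_{n+1})+\delta_0\sqrt{\eta_{n+1}}\,\zeta_{n+1}. \tag{1.1}$$

The samples $\omega_n$ are i.i.d., the $\zeta_n\sim\mathcal N(0,I_d)$ are independent of them and of each other, and $\delta_0$ is the volatility. The recursion discretizes the Langevin diffusion

$$dX_t=-\nabla F(X_t)\,dt+\delta_0\,dW_t. \tag{1.2}$$

Since (1.2) may mix exponentially slowly, Zhang et al. (2017) and Chen et al. (2020) study hitting times. The latter show that SGLD visits a point with $\|\nabla F\|\le\epsilon$ within $O(\epsilon^{-4})$ steps. They obtain polynomial bounds for all step sizes $\eta_0n^{-\alpha}$ with $\alpha\in[0,1)$, and for second order stationary points. They also prove an ergodicity theorem: on a coercive objective, SGLD eventually approaches every point of the space.

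These results leave the output of the algorithm uncontrolled. The hitting time is not observed, because the algorithm never sees $\nabla F$, and the iterates do not stay in the target. One can return a randomly chosen iterate, but SGLD as it is used returns $X_N$. For SGD this point admits no worst-case guarantee at all (Drori and Shamir, 2020), so here the injected noise is indispensable. We therefore ask how large $N$ must be, and how fast the step sizes must decay, for $X_N$ itself to be stationary. We give two sharp answers.

**Complexity.** Let $C_2$ bound the Hessian, $B_2^2$ the fourth moment of the gradient noise, and $\Delta$ the initial value. As $\epsilon\to0$, the least $N$ for which some constant step size and volatility guarantee $\mathbb P(\|\nabla F(X_N)\|>\epsilon)\le1/10$ is

$$\tilde\Theta\big(d^{5/4}(C_2\Delta)^{7/4}B_2\,\epsilon^{-11/2}\big).$$

See Corollary 3.4 and Theorem 5.3. No coercivity, isoperimetry or smoothness of the sample losses is assumed.

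**Step size threshold.** Let $\eta_n=\eta_0n^{-\alpha}$ and let the losses have bounded derivatives. If $\alpha>1/7$, then $\mathbb E\|\nabla F(X_N)\|^2\le O(d\delta_0^2)+o(1)$ uniformly over the class. If $\alpha<1/7$, then for every large $N$ some problem in the class has a gradient of order one at $X_N$ with probability close to one, however small $\eta_0$ and $\delta_0$ are. See Theorem 6.2.

To place a steep slope under $X_N$, a landscape must store energy and release it on time. Keeping time requires entropy production. For the diffusion, the only substantial source is the initial value $\Delta$. SGLD has a second source, because gradient noise with a state-dependent variance acts as a heat engine. Our upper bounds limit the power of this engine, and our lower bounds build one that reaches the limit.

### 1.1 Preliminaries and Problem Setup

We follow the notation of Chen et al. (2020). The initial point $X_0$ is deterministic, $\eta_{k:n}=\sum_{i=k}^n\eta_i$, and $\xi_{n+1}=\nabla f(X_n,\omega_{n+1})-\nabla F(X_n)$. We write $\mathbb E_x$ for the expectation of a run started at $x$. The letters $c$ and $C$ denote positive absolute constants that may vary, and $\tilde O,\tilde\Theta$ hide logarithms.

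**Definition 1.1.** A point $x$ is an $\epsilon$-first order stationary point (FOSP) if $\|\nabla F(x)\|\le\epsilon$. It is an $(\epsilon,\lambda_\epsilon)$-second order stationary point (SOSP) if also $\lambda_{\min}(\nabla^2F(x))\ge-\lambda_\epsilon$.

The Hellinger distance is given by $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It satisfies $d_{TV}\le d_H$ and $d_H^2\le\mathrm{KL}\le\chi^2$. We denote the semigroup of (1.2) by $P_t$, its generator by $\mathcal L$, and its positive transition density by $p_t$. The function $e^{-2F(x)/\delta_0^2}p_t(x,y)$ is symmetric, whether or not $e^{-2F/\delta_0^2}$ is integrable.

For any $L>0$, the substitution

$$x=\delta_0\tilde x/\sqrt L,\qquad f=\delta_0^2\tilde f,\qquad\eta_n=\tilde\eta_n/L \tag{1.3}$$

turns (1.1) into SGLD with volatility one. It divides gradients by $\delta_0\sqrt L$ and Hessians by $L$. Taking $L=C_2$ gives *normalized units*, in which $C_2=\delta_0=1$.

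### 1.2 Organization

Section 2 discusses earlier work. Sections 3 and 4 give the upper bounds for first and second order stationary points. Section 5 gives the lower bounds, and Section 6 treats decreasing step sizes. Section 7 concludes. The appendices contain the remaining proofs.

## 2 Related Works

Nonasymptotic results for general smooth objectives usually concern a best or a random iterate (Ghadimi and Lan, 2013; Zhang et al., 2017; Chen et al., 2020; Jin et al., 2021). For such outputs, the rate $\epsilon^{-4}$ is optimal under bounded variance (Arjevani et al., 2023). Dutta et al. (2023) locate a stationary point somewhere in the final part of the run. Results on the last iterate of SGD are typically asymptotic or local (Bertsekas and Tsitsiklis, 2000; Mertikopoulos et al., 2020).

The closest work on our question is Drori and Shamir (2020). They rule out a worst-case bound for SGD by timing its arrival on a steep slope, and they note that random perturbations cannot give a dimension-free bound. Our Lemma 5.1 is a quantitative version of their idea.

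Last-iterate bounds for Langevin algorithms are available through mixing (Raginsky et al., 2017; Naldi et al., 2026). They involve functional inequality constants, which the smoothness parameters do not control. Without such constants, Balasubramanian et al. (2022) and Das et al. (2023) bound the Fisher information of a time-averaged law.

It is known that unbiased gradient noise has only a second order effect on the law of SGLD. Versions of this fact appear in Das et al. (2023), Li and Wang (2022), and Paulin and Whalley (2026); see also arXiv:2612.48437 on KL convergence under a fourth moment assumption. We need a local version with a dimension-free noise term and no confinement, and we prove it directly (Lemma 3.6).

Two of our ideas come from physics. The first is the thermodynamic uncertainty relation (Barato and Seifert, 2015; Dechant and Sasa, 2018), in the form given by Nishiyama and Hasegawa (2025). Proesmans and Van den Broeck (2017) treat currents in discrete time. Our Lemma 3.5 is a total variation counterpart for arbitrary Markov chains, and its first step is in the spirit of the zero-two law of Ornstein and Sucheston (1970). The second idea is that state-dependent diffusion in a periodic potential creates transport (Büttiker, 1987; Landauer, 1988).

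## 3 Last Iterate Analysis for First Order Stationary Points

### 3.1 Warm Up: A Continuous Time Analysis

This subsection is motivation only. Let $q_s$ be the density of (1.2), let $h_s=\log q_s+2F/\delta_0^2$, and let $u_s=P_{t-s}\phi$ for a test function $\phi$. The dynamics is time-homogeneous, so for *every* $s<t$,

$$\frac d{dt}\mathbb E\phi(X_t)=\mathbb E\,\mathcal Lu_s(X_s)=-\frac{\delta_0^2}2\,\mathbb E\langle\nabla h_s,\nabla u_s\rangle(X_s).$$

Itô's isometry gives $\delta_0^2\int_0^t\mathbb E\|\nabla u_s\|^2ds\le\operatorname{Var}\phi(X_t)$. Averaging over $s$ yields the uncertainty relation

$$\Big|\frac d{dt}\mathbb E\phi(X_t)\Big|\le\frac1t\sqrt{\tfrac12\Sigma\operatorname{Var}\phi(X_t)},\qquad\Sigma=\frac{\delta_0^2}2\int_0^t\mathbb E\|\nabla h_s\|^2ds.$$

The entropy production $\Sigma$ equals the decrease of $\int h_sq_s$, which is roughly $\Delta/\delta_0^2$. Thus the law of $X_t$ hardly changes over a window much shorter than $t/\sqrt\Sigma$. On the other hand, a gradient of size $\epsilon$ exhausts the initial value in time $\Delta/\epsilon^2$. So $X_t$ should be stationary once $t\gg\sqrt\Sigma\,\Delta/\epsilon^2$.

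### 3.2 Discrete Time SGLD Analysis

We use the first order assumptions of Chen et al. (2020).

**Assumption 3.1.** $F$ is twice continuously differentiable, $F\ge0$, $F(X_0)\le\Delta$, and $\|\nabla^2F\|\le C_2$.

**Assumption 3.2.** For all $x$, $\mathbb E\nabla f(x,\omega)=\nabla F(x)$ and $\mathbb E\|\nabla f(x,\omega)-\nabla F(x)\|^4\le B_2^2$.

For a constant step size $\eta$ and $\delta_0>0$, define

$$T=C_2\eta N,\qquad\kappa=\frac{\eta B_2}{\delta_0^2},\qquad S=\frac\Delta{\delta_0^2}+\big(d+T\kappa^2+TdC_2\eta\big)\log^3N.$$

Here $T$ is the normalized running time, and $\kappa$ compares the gradient noise with the injected noise. The quantity $S$ will bound the entropy production.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, let $\eta\le1/(4C_2)$, $\kappa\le1$ and $T\ge2$. Then for all $\epsilon>0$,*

$$\mathbb P(\|\nabla F(X_N)\|>\epsilon)\le C\,\Psi(\epsilon),\qquad\Psi(\epsilon)=\frac{C_2d\delta_0^2}{\epsilon^2}+\Big(\frac ST\Big)^{1/2}+\Big(\frac{C_2\delta_0^2S^{3/2}}{\epsilon^2T}\Big)^{1/3}.$$

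From now on we write $K=C_2\Delta/\epsilon^2$.

**Corollary 3.4.** *Fix $d,C_2,B_2,\Delta>0$ and $\rho\in(0,1)$. For suitable absolute constants $c_0,C_0$, set*

$$\delta_0^2=\frac{c_0\rho\epsilon^2}{C_2d},\qquad\eta=\frac{\delta_0^2}{B_2}\cdot\frac{(d/K)^{1/4}}{\log^2K},\qquad N=\Big\lceil\frac{C_0\sqrt d\,K^{3/2}}{\rho^{7/2}C_2\eta}\Big\rceil.$$

*For all sufficiently small $\epsilon$, the point $X_N$ is an $\epsilon$-FOSP with probability at least $1-\rho$, and*

$$N\le C\rho^{-9/2}d^{5/4}(C_2\Delta)^{7/4}B_2\,\epsilon^{-11/2}\log^2K.$$

Indeed, these choices give $S=(1+o(1))\Delta/\delta_0^2$ as $\epsilon\to0$. The three terms of $\Psi$ are then $c_0\rho$, $o(1)$ and $(1+o(1))\rho(C_0\sqrt{c_0})^{-1/3}$. The step size is $\tilde\Theta(\epsilon^{5/2})$, whereas order $\epsilon^2$ suffices for hitting.

The theorem rests on three lemmas, proved in Appendix A. The first applies to any Markov chain.

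**Lemma 3.5 (Nearly reversible chains change slowly).** *Let $(Y_k)$ be a time-homogeneous Markov chain. Let $Q_k$ be the law of $(Y_k,Y_{k+1})$ and $\tilde Q_k$ the law of $(Y_{k+2},Y_{k+1})$. If $\sum_{k=0}^{M-1}d_H^2(Q_k,\tilde Q_k)\le\Sigma$ with $\Sigma>0$, then for all $j\ge1$,*

$$d_{TV}\big(\operatorname{Law}(Y_M),\operatorname{Law}(Y_{M+2j})\big)\le2\Big(\frac\Sigma M\Big)^{1/2}+3\Big(\frac{j\sqrt\Sigma}M\Big)^{1/2}.$$

The next two lemmas assume the hypotheses of Theorem 3.3 and use normalized units. Put $m=\lfloor1/\eta\rfloor$ and $\tau=m\eta\in[3/4,1]$.

**Lemma 3.6 (One block of steps).** *For a run started at any point $x$,*

$$\mathrm{KL}\big(\operatorname{Law}(X_m)\,\|\,p_\tau(x,\cdot)\big)\le C\kappa^2\log^3m+CD\log m,\qquad D=\eta d+\eta^3\sum_{i<m}\mathbb E_x\|\nabla F(X_i)\|^2.$$

Summing one-step bounds would give $m\kappa^2$ in the first term. Removing the factor $m$ is what makes the final exponent sharp.

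**Lemma 3.7 (Entropy production).** *Write $N=n_0+Mm$ with $1\le n_0\le m$, and let $Y_k=X_{n_0+km}$. Then*

$$\sum_{k=0}^{M-1}d_H^2(Q_k,\tilde Q_k)\le CS,\qquad\mathbb EF(X_N)\le CS.$$

**Proof of Theorem 3.3.** We use normalized units. By smoothness,

$$\mathbb E[F(X_{n+1})\mid X_n]\le F(X_n)-\tfrac\eta2\|\nabla F(X_n)\|^2+\eta d. \tag{3.1}$$

Since $F\ge0$, summation gives

$$\eta\sum_{i=n}^{n+s-1}\mathbb E\|\nabla F(X_i)\|^2\le2\,\mathbb EF(X_n)+2s\eta d. \tag{3.2}$$

For a run started at $x$ and $i<m$, we have $\|\nabla F(x)\|\le\|\nabla F(X_i)\|+\|X_i-x\|$. We also have $\mathbb E_x\|X_i-x\|^2\le\frac2m\sum_{k<m}\mathbb E_x\|\nabla F(X_k)\|^2+4d$. Averaging over $i$ gives

$$\|\nabla F(x)\|^2\le C\Big(\frac1m\sum_{i<m}\mathbb E_x\|\nabla F(X_i)\|^2+d\Big). \tag{3.3}$$

Continue the chain beyond time $N$. By (3.2), (3.3) and Lemma 3.7, every integer $w\ge1$ satisfies

$$\frac1w\sum_{j<w}\mathbb P\big(\|\nabla F(X_{N+2jm})\|>\epsilon\big)\le\frac C{\epsilon^2}\Big(\frac Sw+d\Big). \tag{3.4}$$

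Now apply Lemma 3.5 with $\Sigma=CS$. Since $Y_M=X_N$ and $M\ge T/2$,

$$\mathbb P(\|\nabla F(X_N)\|>\epsilon)\le C\Big[\frac d{\epsilon^2}+\frac S{w\epsilon^2}+\Big(\frac ST\Big)^{1/2}+\Big(\frac{w\sqrt S}T\Big)^{1/2}\Big]. \tag{3.5}$$

Take $w=\lceil(S^{3/2}T/\epsilon^4)^{1/3}\rceil$. The third term absorbs the rounding, because $S\ge1$. ∎

## 4 Last Iterate Analysis for Second Order Stationary Points

### 4.1 Escaping Saddle Points

We add a standard condition on the Hessian.

**Assumption 4.1.** $\|\nabla^2F(x)-\nabla^2F(y)\|\le C_3\|x-y\|$ for all $x,y$.

For $0<\lambda_\epsilon\le C_2$, put

$$\iota=\max\Big\{1,\ 2\log\frac{\lambda_\epsilon^3}{C_3^2\delta_0^2}\Big\},\qquad\epsilon_1=\frac{\lambda_\epsilon^2}{C_3\iota^2},\qquad n_*=\Big\lceil\frac\iota{\eta\lambda_\epsilon}\Big\rceil.$$

The next lemma says that negative curvature is followed by large gradients. Its proof, in Appendix B, adapts the coupling of Jin et al. (2021).

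**Lemma 4.2.** *Under Assumptions 3.1, 3.2 and 4.1, let $\eta\le1/(4C_2)$ and $\kappa\le10^{-4}$. If $\lambda_{\min}(\nabla^2F(x))<-\lambda_\epsilon$, then*

$$\epsilon_1^2\le C\Big(\frac1{n_*}\sum_{i<n_*}\mathbb E_x\|\nabla F(X_i)\|^2+C_2d\delta_0^2\Big).$$

### 4.2 The Last Iterate Is an SOSP

**Theorem 4.3.** *Suppose the hypotheses of Theorem 3.3 and Assumption 4.1 hold, and $\kappa\le10^{-4}$. The probability that $X_N$ is not an $(\epsilon,\lambda_\epsilon)$-SOSP is at most*

$$C\,\Psi(\min\{\epsilon,\epsilon_1\})+C\Big(\frac{C_2\iota\sqrt S}{\lambda_\epsilon T}\Big)^{1/2}.$$

*In particular, for $\lambda_\epsilon=\sqrt{C_3\epsilon}$, fixed $\rho$ and small $\epsilon$, failure probability $\rho$ is achieved with $N=\tilde O\big(d^{5/4}(C_2\Delta)^{7/4}B_2\epsilon^{-11/2}\big)$.*

**Proof.** Let $w\ge n_*/m$, and apply Lemma 4.2 at the times $N+2jm$, $j<w$. Since $n_*\ge m$, each later index is counted at most $n_*/m$ times. All these indices lie in $[N,N+3wm)$. Hence (3.4) holds for the event $\{\lambda_{\min}<-\lambda_\epsilon\}$ with $\epsilon_1$ in place of $\epsilon$, and so does (3.5). Take the larger of the previous choice of $w$ and $\lceil n_*/m\rceil\le CC_2\iota/\lambda_\epsilon$.

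For the last claim, use the parameters of Corollary 3.4 at accuracy $\epsilon/\log^3(1/\epsilon)$ and failure probability $c\rho$. Then $\iota=O(\log(1/\epsilon))$, and the extra term tends to zero. ∎

## 5 Lower Bounds

### 5.1 Warm Up: A Ratchet in Continuous Time

Let $d=\delta_0=1$, and define

$$U(x)=\frac{1-\cos x}4,\qquad s(x)=\frac{1+\sin x}2,\qquad\Theta(x)=\int_0^xe^{2U}.$$

With $\mathcal L_U=\frac12\partial^2-U'\partial$, we have $\mathcal L_U\Theta=0$ and $1\le\Theta'\le3$. The mean of $\frac12s^2\Theta''$ over a period, with weight $e^{-2U}$, is

$$v=\frac{\frac14\int_0^{2\pi}s(x)^2\sin x\,dx}{\int_0^{2\pi}e^{-2U}}>0.$$

So there is a smooth periodic function $\chi$ with $\mathcal L_U\chi=v-\frac12s^2\Theta''$, and

$$\big(\mathcal L_U+\tfrac\kappa2s^2\partial^2\big)(\Theta+\kappa\chi)=v\kappa+O(\kappa^2). \tag{5.1}$$

Gradient noise $\pm\sigma s(x)$ adds variance $\kappa s^2$ per unit time, where $\kappa=\sigma^2\eta$. By (5.1) the iterates drift at a speed of order $\kappa$, although $U$ is periodic and the noise is unbiased. At time $t$ their position fluctuates by $\sqrt t$, so their arrival time is predictable to within $\sqrt t/\kappa$. They can also climb a slope of order $\kappa$, which stores energy of order $\kappa^2t$.

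### 5.2 Discrete Time Lower Bounds

The proofs for this subsection are in Appendix C. The first obstruction needs no gradient noise.

**Lemma 5.1 (A slide and a cliff).** *Let $K\ge C$, let the step sizes be arbitrary, and put $t=\eta_{1:N}$. Suppose $\delta_0t\le c\Delta^{3/2}/\epsilon^2$ and $\delta_0^2t\le c\Delta^2/\epsilon^2$. Then some problem with exact gradients satisfies Assumption 3.1 and has $\mathbb P(\|\nabla F(X_N)\|>\epsilon)\ge15/16$.*

The second obstruction is the ratchet, tilted upward by $\gamma$ and followed by a cliff $g$.

**Lemma 5.2 (A ratchet and a cliff).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $d=\delta_0=1$ and $X_0=0$, and let the step sizes be nonincreasing. Put $t=\eta_{1:N}$ and $\kappa=\sigma^2\eta_N$, and suppose*

$$\sigma\ge c_1^{-1},\quad\sigma^2\eta_1\le c_1,\quad c_1^{-1}\le r\le c_1\kappa\sqrt t,\quad0\le\gamma\le c_1\kappa,\quad1\le h\le\sqrt t.$$

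*Then there is a smooth $g:\mathbb R\to[0,2h]$ such that:*

*a) $g$ vanishes on $(-\infty,c\kappa t]$, $|g'|\le\frac12$, its derivatives of orders one to seven are bounded by $C$, and $\int g\le Crh^2\sqrt t/\kappa$.*

*b) SGLD with $F'=U'+\gamma-g$ and $\xi_n=\sigma s(X_{n-1})\omega_n$, where the $\omega_n$ are uniform signs, satisfies*

$$\mathbb P(|F'(X_N)|>h)\ge1-\frac C{r^2},\qquad\mathbb P\Big(\min_{n\le N}X_n<-R\Big)\le\frac C{\kappa R}\quad\text{for all }R>0.$$

Combined with a quadratic example, these two obstructions match Corollary 3.4 up to the factor $\log^2K$.

**Theorem 5.3.** *Let $\epsilon$ be so small that $K\ge Cd^5$ and $B_2\ge C\epsilon^2$. Suppose a constant step size $\eta>0$, a volatility $\delta_0\ge0$ and a horizon $N\ge1$ give $\mathbb P(\|\nabla F(X_N)\|>\epsilon)\le1/10$ for every problem on $\mathbb R^d$ satisfying Assumptions 3.1 and 3.2. Then*

$$N\ge c\,d^{5/4}(C_2\Delta)^{7/4}B_2\,\epsilon^{-11/2}.$$

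## 6 Long Time Behavior with Decreasing Step Sizes

Corollary 3.4 tunes the step size to the horizon. If $\eta$ is fixed and $N$ grows, the term $T\kappa^2$ eventually makes Theorem 3.3 vacuous. We now show that this deterioration is real, and we find the rate of decay that prevents it.

**Assumption 6.1.** $F\ge0$ and $F(X_0)\le C_*$. Each $f(\cdot,\omega)$ has continuous derivatives of orders one to eight, bounded in norm by $C_*$.

**Theorem 6.2.** *Fix $d$ and $C_*,\eta_0,\delta_0>0$, and let $\eta_n=\eta_0n^{-\alpha}$.*

*a) If $1/7<\alpha<1$, there is a constant $C'$, depending only on $d,C_*,\eta_0,\delta_0,\alpha$, such that every problem satisfying Assumption 6.1 has, for all $N\ge2$,*

$$\mathbb E\|\nabla F(X_N)\|^2\le\tfrac12C_*d\delta_0^2+C'\big(N^{(1-7\alpha)/4}+N^{-\alpha}+N^{-(1-\alpha)/2}\log N\big).$$

*b) If $0\le\alpha<1/7$, then*

$$\lim_{N\to\infty}\ \sup\ \mathbb P\big(\|\nabla F(X_N)\|>C_*/4\big)=1,$$

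*where the supremum is over problems satisfying Assumption 6.1.*

For $\alpha>1/7$, the choice $\delta_0^2=\rho\epsilon^2/(C_*d)$ therefore makes each sufficiently late iterate an $\epsilon$-FOSP with probability $1-\rho$, uniformly over the class. For $\alpha<1/7$, no parameters do so when $\epsilon\le C_*/4$, although the hitting time remains polynomial.

The value $1/7$ can be read off from Section 5.1. Here $t\asymp N^{1-\alpha}$ and $\kappa\asymp N^{-\alpha}$. The ratchet stores energy $N^{1-3\alpha}$ and has timing error $N^{(1+\alpha)/2}$. It can pay for a long enough cliff when $1-3\alpha>(1+\alpha)/2$. Part a) shows that no landscape, in any fixed dimension, does better. The chain is no longer time-homogeneous, so Lemma 3.5 does not apply. Appendix D gives a separate argument.

## 7 Conclusion and Discussions

We determined the last-iterate complexity of constant step size SGLD up to a logarithmic factor, and the critical decay exponent for its step sizes. Both are governed by the work that gradient noise can do.

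Some questions remain open. Theorem 5.3 concerns constant parameters, so other schedules could be faster. Its hard instances do not have uniformly Lipschitz Hessians, so we do not claim that Theorem 4.3 is tight. Theorem 6.2 leaves out the point $\alpha=1/7$, and part a) needs more smoothness than Section 3. Finally, our lower bounds are worst-case statements, and the hard instance depends on $N$.

## Appendix A. Technical Proofs of the FOSP Analysis

### A.1 Proof of Lemma 3.5

Let $\Pi$ be the transition operator. Let $\phi$ take values in $[0,1]$, and put $a_n=\mathbb E\phi(Y_n)$ and $H_k=d_H(Q_k,\tilde Q_k)$. For $n\ge M$ and $k<M$, let $u=\Pi^{n-k}\phi$ and

$$G(x,y)=\Pi u(y)-\Pi^2u(x),\qquad\tilde G(x,y)=u(x)-\Pi u(y).$$

Under $Q_k$, the function $G$ is the increment at time $k+1$ of the martingale $\Pi^{n+2-i}\phi(Y_i)$. Under $\tilde Q_k$, the function $\tilde G$ is its increment at time $k+2$. The martingale has variance at most $1/4$. Hence

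$$b_{n,k}:=\|G\|_{L^2(Q_k)}+\|\tilde G\|_{L^2(\tilde Q_k)}\quad\text{satisfies}\quad\sum_{k<M}b_{n,k}^2\le1.$$

Note also that $G+\tilde G=(u-\Pi^2u)(x)$.

*Short shifts.* The measure $Q_k\wedge\tilde Q_k$ has mass at least $1-H_k$, and the integral of $|u-\Pi^2u|(x)$ against it is at most $b_{n,k}$. Split $Q_k$ into this measure and the rest. Telescoping gives

$$|a_n-a_{n+2i}|\le\int|\Pi^{n-k}\phi-\Pi^{n+2i-k}\phi|(x)\,dQ_k\le H_k+\sum_{l<i}b_{n+2l,k}.$$

Averaging over $k$, we get

$$|a_n-a_{n+2i}|\le\sqrt{\Sigma/M}+i/\sqrt M. \tag{A.1}$$

*Long shifts.* The second marginals of $Q_k$ and $\tilde Q_k$ agree, so $a_n-a_{n+2}=\int\tilde G\,d(Q_k-\tilde Q_k)$. By Cauchy–Schwarz,

$$|a_n-a_{n+2}|\le H_k\big(\|\tilde G\|_{L^2(Q_k)}+\|\tilde G\|_{L^2(\tilde Q_k)}\big)\le H_k\big(b_{n,k}+\|\phi-\Pi^2\phi\|_\infty\big).$$

Averaging over $k$, we get

$$|a_n-a_{n+2}|\le\frac{\sqrt\Sigma}M\big(1+\sqrt M\,\|\phi-\Pi^2\phi\|_\infty\big). \tag{A.2}$$

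*Combination.* Let $\theta=j\sqrt\Sigma/M$. We may assume $\theta\le1$. Put $W=\lceil\sqrt{\theta M}\rceil$, $\bar\phi=W^{-1}\sum_{i<W}\Pi^{2i}\phi$ and $\bar a_n=\mathbb E\bar\phi(Y_n)$. By (A.1), $|a_n-\bar a_n|\le\sqrt{\Sigma/M}+\sqrt\theta/2$. Since $\|\bar\phi-\Pi^2\bar\phi\|_\infty\le1/W$, applying (A.2) to $\bar\phi$ gives $|\bar a_M-\bar a_{M+2j}|\le\theta+\sqrt\theta$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 3.6

Put $\ell=\log m>1$, $\mu=\operatorname{Law}(X_m)$ and $\nu=p_\tau(x,\cdot)$.

**Step 1: a centered kick has a second order effect.** Let $a$ be a centered random vector. We claim that for $0<t\le1$, $s\in[0,1]$ and bounded measurable $\phi$,

$$|\mathbb EP_t\phi(z+sa)-P_t\phi(z)|\le\frac Ct\big(\mathbb E\|a\|^4\big)^{1/2}\Big(\int_0^1\mathbb EP_t\phi^2(z+ra)\,dr\Big)^{1/2}. \tag{A.3}$$

It suffices to treat smooth $F$ and $\phi$. Mollification preserves the Hessian bound and approximates $\nabla F$ uniformly, and the extension to measurable $\phi$ follows by density.

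Since $\|\nabla^2F\|\le1$, the reverse Poincaré inequality (Bakry et al., 2014, Section 4.7) gives $\|\nabla P_r\psi\|^2\le e^2r^{-1}P_r\psi^2$ for $r\le1$. Differentiating the backward equation and using Duhamel's formula,

$$\nabla P_t\phi=P_{t/2}(\nabla P_{t/2}\phi)-\int_0^{t/2}P_r(\nabla^2F\,\nabla P_{t-r}\phi)\,dr.$$

Apply the reverse Poincaré inequality to the outer semigroup, coordinate by coordinate, and then to the inner one. This gives

$$\|\nabla^2P_t\phi\|\le C\Big(\frac1t+\int_0^{t/2}\frac{dr}{\sqrt{rt}}\Big)\sqrt{P_t\phi^2}\le\frac Ct\sqrt{P_t\phi^2}.$$

Taylor's formula, $\mathbb Ea=0$ and Cauchy–Schwarz now give (A.3).

**Step 2: the Hellinger distance.** Define a chain with $Z_0=x$ as follows. Given $Z_i$, draw the kick $a_i=-\eta(\nabla f(Z_i,\omega_{i+1})-\nabla F(Z_i))$. Then run the diffusion for time $\eta$ from $Z_i+a_i$ to obtain $Z_{i+1}$.

Given the kick $a$, an SGLD step from $z$ is the endpoint of the path $z+a-r\nabla F(z)+W_r$, $r\le\eta$. By Girsanov's theorem and convexity, the KL divergence from the SGLD step to the $Z$ step is at most

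$$\tfrac12\int_0^\eta\mathbb E\|a-r\nabla F(z)+W_r\|^2dr\le\eta^2d+\eta^3\|\nabla F(z)\|^2.$$

The chain rule gives $d_H^2(\mu,\operatorname{Law}(Z_m))\le D$.

Define laws $\mu_{i,s}$ by $\mu_{i,s}(\phi)=\mathbb EP_{(m-i)\eta}\phi(Z_i+sa_i)$. Then $\mu_{0,0}=\nu$, $\mu_{i,1}=\mu_{i+1,0}$ and $\mu_{m-1,1}=\operatorname{Law}(Z_m)$. Since $\mathbb E[\|a_i\|^4\mid Z_i]\le\eta^2\kappa^2$, (A.3) gives

$$|\mu_{i,s}(\phi)-\mu_{i,0}(\phi)|\le\frac{C\kappa}{m-i}\Big(\int_0^1\mu_{i,r}(\phi^2)\,dr\Big)^{1/2}.$$

Let $\bar\mu$ be the probability measure proportional to $\sum_{i<m}(m-i)^{-1}\int_0^1\mu_{i,r}\,dr$. The weights sum to at most $2\ell$. Telescoping and Cauchy–Schwarz give

$$|\mu_{i,s}(\phi)-\nu(\phi)|\le C\kappa\ell\,\bar\mu(\phi^2)^{1/2}\quad\text{for all }i,s.$$

By averaging, the same bound holds with $\bar\mu$ in place of $\mu_{i,s}$. Hence $|\mu_{i,s}(\phi)-\bar\mu(\phi)|\le C\kappa\ell\,\bar\mu(\phi^2)^{1/2}$, which means $\chi^2(\mu_{i,s}\|\bar\mu)\le C\kappa^2\ell^2$. The triangle inequality yields

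$$d_H^2(\mu,\nu)\le C(\kappa^2\ell^2+D). \tag{A.4}$$

**Step 3: the tail of the likelihood ratio.** Interpolate SGLD by $d\hat X_t=-(\nabla F(X_{k-1})+\xi_k)dt+dW_t$ on $[(k-1)\eta,k\eta)$. We spread each noise term over the remaining steps. Put

$$V_k=\sum_{i\le k}\frac{\xi_i}{m-i+1},\qquad\dot R_t=\xi_k-V_k\ \text{ on }[(k-1)\eta,k\eta),\qquad R_0=0.$$

Then $R_{k\eta}=\eta(m-k)V_k$. In particular $R_\tau=0$, and $\|R_t\|\le\|V_{k-1}\|+\|V_k\|$ on the $k$-th interval. The process $\tilde X=\hat X+R$ ends at $X_m$ and solves

$$d\tilde X_t=-\nabla F(\tilde X_t)dt+u_t\,dt+dW_t,\qquad u_t=\nabla F(\tilde X_t)-\nabla F(X_{k-1})-V_k.$$

The energy $A=\int_0^\tau\|u_t\|^2dt$ is at most $A_1+A_2$, where

$$A_1=C\eta\sum_k\|V_k\|^2,\qquad A_2=2\sum_k\int_{(k-1)\eta}^{k\eta}\|\hat X_t-X_{k-1}\|^2dt.$$

We have $\mathbb EA_2\le CD$. Burkholder's inequality in Hilbert space gives $(\mathbb E\|V_k\|^4)^{1/2}\le CB_2/(m-k+1)$, so $\mathbb EA_1^2\le C\kappa^2\ell^2$. Thus $\mathbb E(A-1)_+\le C(\kappa^2\ell^2+D)$.

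Let $\mathcal E_\pm=\exp(\pm\int_0^\tau\langle u_t,dW_t\rangle-A/2)$ and $\varrho=d\mu/d\nu$. We have $\mathbb E\mathcal E_+\le1$. Girsanov's theorem, with localization and Fatou's lemma, gives $\mathbb E[\varrho(X_m)\mathcal E_-]\le\nu(\varrho)=1$. By Cauchy–Schwarz, $\mathbb E[\sqrt{\varrho(X_m)}\,e^{-A/2}]\le1$. Since $y_+\le e^{y/2}$,

$$\mathbb E\big(\log\varrho(X_m)-2\ell-1\big)_+\le e^{-\ell}+\mathbb E(A-1)_+\le C(\kappa^2\ell^2+D). \tag{A.5}$$

Finally, checking the cases $\varrho\le4$ and $\varrho>4$ separately shows that

$$\varrho\log\varrho-\varrho+1\le C\ell(\sqrt\varrho-1)^2+\varrho(\log\varrho-2\ell-1)_+.$$

Integrate against $\nu$ and use (A.4) and (A.5). ∎

### A.3 Proof of Lemma 3.7

Let $\Pi(x,y)$ be the transition density of $(Y_k)$, and let $\mu_k$ be the density of $Y_k$. Each $\mu_k$ is bounded and has a finite second moment, so its differential entropy $\operatorname{Ent}(Y_k)$ is finite. Put

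$$\mathcal G_k=2\,\mathbb EF(Y_k)-\operatorname{Ent}(Y_k),\qquad e_k=\mathbb E\,\mathrm{KL}\big(\Pi(Y_k,\cdot)\,\|\,p_\tau(Y_k,\cdot)\big).$$

Lemma 3.6 and (3.2) give $\sum_{k\le M}e_k\le CS$, using $M\le2T$ and $\eta^2\log m\le1$.

Let $\hat Q_k$ have density $\mu_{k+1}(y)p_\tau(y,x)$. By reversibility, $\log\frac{p_\tau(x,y)}{p_\tau(y,x)}=2F(x)-2F(y)$. Therefore

$$\mathrm{KL}(Q_k\|\hat Q_k)=\mathcal G_k-\mathcal G_{k+1}+e_k,\qquad\mathrm{KL}(\tilde Q_k\|\hat Q_k)=e_{k+1}.$$

The last Gaussian increment gives $\operatorname{Ent}(Y_0)\ge\frac d2\log(2\pi e\eta)$, and (3.1) gives $\mathbb EF(Y_0)\le\Delta+d$. By (3.2),

$$\mathbb E\|X_N-X_0\|^2\le N\sum_{n<N}\mathbb E\|X_{n+1}-X_n\|^2\le4N^2\eta(\Delta+d).$$

The Gaussian maximizes entropy for a given second moment, so $\operatorname{Ent}(Y_M)-\operatorname{Ent}(Y_0)\le d\log(2N)+\Delta/2$. Summing over $k$,

$$0\le\sum_{k<M}\mathrm{KL}(Q_k\|\hat Q_k)\le CS-2\,\mathbb EF(X_N).$$

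Both claims follow, because $d_H^2(Q_k,\tilde Q_k)\le2\,\mathrm{KL}(Q_k\|\hat Q_k)+2e_{k+1}$. ∎

## Appendix B. Technical Proofs of the SOSP Analysis

**Proof of Lemma 4.2.** Write $n=n_*$ and $t=n\eta\in[\iota/\lambda_\epsilon,2\iota/\lambda_\epsilon]$. Put $\theta=1/400$ and $r=\theta/(C_3t)$. Let $H=\nabla^2F(x)$, let $e$ be a unit eigenvector for its least eigenvalue, and let $q=\|I-\eta H\|\in[1+\eta\lambda_\epsilon,5/4]$.

Run a second copy $X'$ from $x$, with the same samples and with each $\zeta_k$ reflected along $e$. Let $w_k=X_k-X'_k$. Let $\mathcal A$ be the event that both copies stay within distance $r$ of $x$ up to time $n$. On $\mathcal A$ there are matrices with $\|E_k\|\le C_3r$ such that

$$w_{k+1}=(I-\eta H)w_k-\eta E_kw_k+2\delta_0\sqrt\eta\,\langle\zeta_{k+1},e\rangle e-\eta(\xi_{k+1}-\xi'_{k+1}).$$

Unrolling the recursion gives $q^{-k}w_k=G_ke+M_k+R_k$. The three parts come from the Gaussian noise, the gradient noise and the matrices $E_i$. The first two are defined on the whole probability space. With $s^2=4\delta_0^2\eta\sum_{i=1}^nq^{-2i}$,

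$$G_n\sim\mathcal N(0,s^2),\qquad\mathbb EG_k^2\le s^2,\qquad\mathbb E\|M_k\|^2\le\kappa s^2.$$

On $\mathcal A$ we have $\|R_k\|\le\theta\bar z$, where $\bar z=\frac1n\sum_{i<n}q^{-i}\|w_i\|$. Let $\bar U=\frac1n\sum_{i<n}(|G_i|+\|M_i\|)$. Then $\bar z\le\bar U+\theta\bar z$, so on $\mathcal A$,

$$q^{-n}\|w_n\|\ge|G_n|-\|M_n\|-2\theta\bar U.$$

Now $\mathbb P(|G_n|\ge s/2)>0.6$ and $\mathbb E(\|M_n\|+2\theta\bar U)\le s/50$. So the right side is at least $s/4$ with probability at least $1/2$.

By the arithmetic-geometric mean inequality, $q^{2n}s^2\ge4\delta_0^2tq^{n-1}\ge3\delta_0^2t\exp(\iota/2)$. The choice of $\iota$ then gives $q^ns/4>2r$. Since $\|w_n\|\le2r$ on $\mathcal A$, we conclude that $\mathbb P(\mathcal A)\le1/2$.

The two copies have the same law, so $X$ leaves the ball with probability at least $1/4$. Doob's inequality gives

$$\frac{r^2}4\le\mathbb E_x\max_{k\le n}\|X_k-x\|^2\le\frac{2t^2}n\sum_{k<n}\mathbb E_x\|\nabla F(X_k)\|^2+16td\delta_0^2.$$

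Divide by $t^2$, and use $r/t\ge c\epsilon_1$ and $1/t\le C_2$. ∎

## Appendix C. Technical Proofs of the Lower Bounds

We embed one-dimensional examples in $\mathbb R^d$ as functions of the first coordinate.

### C.1 Proof of Lemma 5.1

Put

$$R=\frac\Delta{32\epsilon},\qquad g_0=\min\{\epsilon,\sqrt{\epsilon R/t}\},\qquad b=4\delta_0\sqrt t,\qquad g(x)=g_0+\epsilon(x_+/R)^2.$$

The hypotheses give $10b\epsilon\le g_0R$.

Let $\Phi$ be the composition of the increasing maps $x\mapsto x+\eta_ng(x)$, $n\le N$. Since $g$ is convex, $1+\eta_ng'(x)\le g(x+\eta_ng(x))/g(x)$. Hence $\Phi'(x)\le g(\Phi(x))/g_0$, which is at most $5\epsilon/g_0$ while $\Phi(x)\le2R$.

Choose $z$ with $\Phi(z)=R$. Then $z\ge-g_0t$, because $\Phi(-g_0t)=0$. The derivative bound gives $\Phi(z+2b)\le2R$. Let $z_n^-$ and $z_n^+$ be the noiseless orbits of $z$ and $z+2b$.

Start SGLD with $F'=-g$ at $X_0=z+b$, and let $W_n$ be the accumulated Gaussian noise. By Kolmogorov's inequality, $\max_n|W_n|\le b$ with probability at least $15/16$. Since $g$ is nondecreasing, induction shows that on this event

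$$z_n^-\le X_n-W_n-b\le X_n\le X_n-W_n+b\le z_n^+.$$

So all iterates lie in $[-g_0t,2R]$, and $X_N\ge R$, where $g>\epsilon$.

Take a smooth cutoff $\psi$ that equals one on this interval and falls to zero over a distance $R$ on each side. Set $F(x)=\int_x^\infty\psi g$. Then $0\le F\le32\epsilon R=\Delta$ and $|F''|\le C\epsilon/R\le C_2$. ∎

### C.2 Proof of Lemma 5.2

Write $t_n=\eta_{1:n}$, $\kappa_n=\sigma^2\eta_n$ and $b=r\sqrt t$.

**Drift.** Consider any $g\ge0$. The function $\Theta_n=\Theta+\kappa_n\chi$ is increasing when $c_1$ is small. Let $\tilde X_n=X_n-\eta_ng(X_{n-1})\le X_n$. The increment $\tilde X_n-X_{n-1}$ has conditional third and fourth moments $O(\eta_n^2)$. Taylor's formula and (5.1) give

$$\mathbb E[\Theta_n(\tilde X_n)\mid X_{n-1}]-\Theta_n(X_{n-1})=\eta_n\big(v\kappa_n+O(\kappa_n^2+\gamma+\eta_n)\big)\ge\tfrac v2\kappa\eta_n.$$

The conditional variance is at most $C\eta_n$. Also $\sum_n\|\Theta_{n+1}-\Theta_n\|_\infty\le C$, since $\kappa_n$ is monotone. Hence there is a martingale $M$ with $M_0=0$ and $\langle M\rangle_n\le Ct_n$ such that

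$$\Theta(X_n)-\Theta(X_k)\ge\tfrac v2\kappa(t_n-t_k)+M_n-M_k-C,\qquad k\le n\le N. \tag{C.1}$$

The inequality of Dubins and Savage (1965) states that $\mathbb P(\exists n:-M_n\ge a+\beta\langle M\rangle_n)\le(1+a\beta)^{-1}$ for $a,\beta>0$. Taking $a=R/2$ and $\beta=c\kappa$ gives the bound on $\min_nX_n$ when $R$ exceeds an absolute constant. For smaller $R$ that bound is trivial.

Next use Doob's inequality and $1\le\Theta'\le3$. There is an absolute constant $C_1$ such that, with probability at least $1-C/r^2$,

$$X_n-X_k\ge\tfrac v6\kappa(t_n-t_k)-C_1b\quad\text{for all }k\le n\le N. \tag{C.2}$$

**Concentration.** Let $x_n$ be the chain with $g=0$. Its random one-step maps are increasing, because $\eta_n(|U''|+\sigma|s'|)<1$. They also commute with translation by $2\pi$. So two copies with the same noise, started at $y$ and $y'$, always remain within $|y-y'|+2\pi$ of each other.

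Divide the run into at most $Ct$ blocks of duration at most one. The displacement over a block has conditional second moment at most $C$. By the preceding bound, so does the increment over that block of the Doob martingale of $x_n$. Thus $\operatorname{Var}x_n\le Ct$ for $n\le N$.

**The cliff.** Put $w=6(2C_1+10)b/(v\kappa)$. For small $c_1$ we have $w+1\le t/2$. Choose $n_0$ with $t-t_{n_0}\in[w,w+1]$, and put $x_*=\mathbb Ex_{n_0}+(C_1+1)b$.

Let $g$ vanish up to $x_*$ and rise to $2h$ over a distance $8h$. Let it stay at $2h$ up to $x_*+Chw$, and fall to zero over a further distance $8h$. This can be done with the stated derivative bounds, and $\int g\le Ch^2w$.

Drive $x_n$ and $X_n$ by the same noise. With probability at least $1-C/r^2>0$, three things hold: both chains satisfy (C.2), $|x_{n_0}-\mathbb Ex_{n_0}|\le b$, and the accumulated noise of $X$ stays within $b$. On this event,

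$$x_k\le x_{n_0}+C_1b\le x_*\quad\text{for all }k\le n_0.$$

So the two chains agree up to time $n_0$. Then (C.2) and the choice of $w$ give $X_N\ge x_*+8b\ge x_*+8h$. The recursion itself gives

$$X_N\le x_*+(2h+1)(w+1)+2b\le x_*+Chw.$$

Hence $g(X_N)=2h$ and $|F'(X_N)|>h$. On the same event, $x_*\ge x_{n_0}\ge v\kappa t/12-C_1b\ge c\kappa t$. Since $x_*$ is deterministic, this proves the claim about the support of $g$. ∎

### C.3 Proof of Theorem 5.3

**A quadratic.** Take $F=C_2\|x\|^2/2$, $X_0=0$, and gradient noise $\mathcal N(0,B_2/2)$ in the first coordinate. Then $G=\nabla F(X_N)$ is a centered Gaussian vector, and

$$\mathbb E\|G\|^2=C_2^2\eta\Big(d\delta_0^2+\frac{\eta B_2}2\Big)\sum_{i<N}(1-\eta C_2)^{2i}\ge\frac{C_2}8\min\{T,1\}\Big(d\delta_0^2+\frac{\eta B_2}2\Big).$$

The Paley–Zygmund inequality gives $\mathbb P(\|G\|^2>\frac14\mathbb E\|G\|^2)\ge3/16$. So the hypothesis forces

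$$C_2\min\{T,1\}(d\delta_0^2+\eta B_2/2)\le32\epsilon^2.$$

If $T<1$, this bound implies both conditions of Lemma 5.1 for large $K$, which is a contradiction. Hence

$$C_2d\delta_0^2\le32\epsilon^2,\qquad C_2\eta\le64/\beta,\qquad\text{where }\beta=B_2/\epsilon^2.$$

**The slide.** Now $\delta_0^2\le\Delta$, so the first condition of Lemma 5.1 implies the second. The first condition must therefore fail, and in particular $\delta_0>0$.

Pass to normalized units. There the accuracy is $\tilde\epsilon=\epsilon/(\delta_0\sqrt{C_2})$, the initial bound is $K\tilde\epsilon^2$, and the noise bound is $\beta\tilde\epsilon^2$. We have shown that

$$\tilde\epsilon^2\ge d/32,\qquad\tilde\eta\le64/\beta,\qquad T\ge cK^{3/2}\tilde\epsilon. \tag{C.3}$$

**The ratchet.** Put $\sigma^2=\min\{\beta\tilde\epsilon^2,c_1/\tilde\eta\}$ and $\kappa=\sigma^2\tilde\eta$. By (C.3), $\sigma^2\ge c\beta$, so $\sigma\ge c_1^{-1}$. We claim that

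$$T\ge c\kappa^2K^2. \tag{C.4}$$

Suppose not. Apply Lemma 5.2 with $\gamma=0$, $h=6\tilde\epsilon\ge1$, and $r$ a large absolute constant. Its remaining hypotheses hold for large $K$, because (C.3) gives $\kappa\sqrt T\ge T/K\ge c\sqrt K$ and $h\le CT/K^{3/2}\le C\sqrt{T/K}$.

The function $F=U+\int_x^\infty g$ is nonnegative and has $|F''|\le1$. It satisfies $F(0)\le C\tilde\epsilon^2\sqrt T/\kappa\le K\tilde\epsilon^2$. So the problem with losses $F\pm\sigma\int_0^xs$ is admissible, and it violates the hypothesis. This proves (C.4).

**Conclusion.** If $\sigma^2=\beta\tilde\epsilon^2$, the geometric mean of the two bounds on $T$ gives

$$N=\frac{T\beta\tilde\epsilon^2}\kappa\ge c\beta K^{7/4}\tilde\epsilon^{5/2}\ge c\beta K^{7/4}d^{5/4}.$$

Otherwise $\kappa=c_1$, and $N=T/\tilde\eta\ge c\beta K^2\ge c\beta K^{7/4}d^{5/4}$. ∎

## Appendix D. Technical Proofs for Decreasing Step Sizes

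In D.1 and D.2 we rescale so that $\delta_0=1$. Constants there may depend on the parameters listed in Theorem 6.2 a).

### D.1 Derivative Estimates

Let $\Pi_\eta g(x)=\mathbb Eg(x-\eta\nabla f(x,\omega)+\sqrt\eta\,\zeta)$ and $\Pi_{k,l}=\Pi_{\eta_{k+1}}\cdots\Pi_{\eta_l}$. Put $\mathcal L_\eta=(\Pi_\eta-I)/\eta$ and $\mathcal L_0=\mathcal L$. We measure derivatives near $x$ by

$$[g]_\lambda(x)=\sup_y\ e^{-\lambda\|y-x\|^2}\max_{1\le j\le6}\|\nabla^jg(y)\|.$$

The first lemma uses coupling by change of measure (Arnaudon et al., 2006).

**Lemma D.1.** *For each $\tau\in(0,1]$ there is $\lambda=\lambda(\tau)\ge1$ with the following property. Let $\mathsf T$ be $P_\tau$, or $\Pi_{k,l}$ with $\tau\le\eta_{k+1:l}\le2$. Then every $g$ of polynomial growth satisfies*

$$[\mathsf Tg]_\lambda^2\le\lambda^2\big(\mathsf Tg^2-(\mathsf Tg)^2\big).$$

**Proof.** Start the chain at $X_k=x$. Put $t=\eta_{k+1:l}$ and $Y_i=X_i+\eta_{i+1:l}(y-x)/t$, so that $Y_k=y$ and $Y_l=X_l$. The sequence $Y$ follows (1.1) with $\zeta_i$ replaced by $\zeta_i+\sqrt{\eta_i}v_i$, where

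$$v_i=\nabla f(Y_{i-1},\omega_i)-\nabla f(X_{i-1},\omega_i)-(y-x)/t.$$

A Gaussian change of measure gives

$$\mathsf Tg(y)=\mathbb E[g(X_l)e^{-J(y)}],\qquad J=\sum_i\big(\sqrt{\eta_i}\langle v_i,\zeta_i\rangle+\tfrac12\eta_i\|v_i\|^2\big).$$

We have $\|v_i\|\le C\|y-x\|$, and the derivatives of $v_i$ in $y$ of orders one to seven are bounded. Hence $\|e^{-J}\|_{L^4}\le e^{C\|y-x\|^2}$. Burkholder's inequality gives $\|\nabla^jJ\|_{L^p}\le C_p(1+\|y-x\|)$. By Hölder's inequality, $\|\nabla^je^{-J}\|_{L^2}\le Ce^{C\|y-x\|^2}$.

Subtract the constant $\mathsf Tg(x)$ from $g$, differentiate under the expectation, and apply Cauchy–Schwarz. For $P_\tau$, use the same linear shift and Girsanov's theorem. ∎

Fix $\lambda\ge1$. Call a random point $Z$ *near* $x$ if $\|Z-x\|\le C+\|G\|$, where $G\sim\mathcal N(0,sI)$ and $s\le1/(10\lambda)$. Since the drift is bounded, this covers every point reached from $x$ by SGLD steps and diffusion of total duration at most $1/(10\lambda)$. For such a point, $\mathbb Ee^{4\lambda\|Z-x\|^2}\le C$. Together with $[g]_{2\lambda}(x)\le[g]_\lambda(Z)e^{2\lambda\|Z-x\|^2}$, this gives

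$$[g]_{2\lambda}(x)^2\le C\,\mathbb E[g]_\lambda(Z)^2,\qquad\mathbb E\|\nabla^jg(Z)\|^2\le C[g]_{2\lambda}(x)^2\quad(1\le j\le6). \tag{D.1}$$

The next lemma is the usual weak error expansion (Talay and Tubaro, 1990), written in these seminorms.

**Lemma D.2.** *Let $\eta,\eta'\in[0,1/(10\lambda)]$. Let $\eta_{k+1:l}\le1/(10\lambda)$ and $0\le\eta_{k+1:l}-s\le\eta_{k+1}$. Then*

$$|\mathcal L_\eta g-\mathcal L_{\eta'}g|\le C|\eta-\eta'|\,[g]_{2\lambda},\qquad|\Pi_{k,l}\mathcal Lg-P_s\mathcal Lg|\le C\eta_{k+1}[g]_{2\lambda}.$$

**Proof.** Differentiating $\Pi_\eta g(x)$ in $\eta$ applies to $g$ the operator $\frac12\operatorname{tr}\nabla^2-\langle\nabla f(x,\omega),\nabla\rangle$, with its coefficient frozen. So (D.1) gives $|\partial_\eta^2\Pi_\eta g|\le C[g]_{2\lambda}$. The first claim follows, since $\mathcal L_\eta g$ is the average of $\partial_r\Pi_rg$ over $r\in[0,\eta]$.

For the second claim, put $\psi=\mathcal Lg$ and telescope:

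$$(\Pi_{k,l}-P_{\eta_{k+1:l}})\psi=\sum_{i=k+1}^l\Pi_{k,i-1}(\Pi_{\eta_i}-P_{\eta_i})P_{\eta_{i+1:l}}\psi.$$

Both $\Pi_\eta$ and $P_\eta$ equal $I+\eta\mathcal L$, up to $\eta^2$ times an average of derivatives of orders one to four. The diffusion has additive noise, so its flow has bounded derivatives on bounded time intervals. Hence the $i$-th term is at most $C\eta_i^2$ times an average of $\mathbb E\max_{1\le j\le4}\|\nabla^j\psi(Z)\|$ over points $Z$ near $x$. By (D.1) it is at most $C\eta_i^2[g]_{2\lambda}(x)$. In the same way, replacing $P_{\eta_{k+1:l}}$ by $P_s$ costs $C\eta_{k+1}[g]_{2\lambda}(x)$. ∎

### D.2 Proof of Theorem 6.2 a)

Put $\lambda=\lambda(1)$, $\tau=1/(20\lambda)$ and $\lambda'=\max\{\lambda,\lambda(\tau)\}$. Fix $k_0$ with $\eta_{k_0}\le1/(20\lambda')$. Define

$$\Sigma_n=\log n+\sum_{k\le n}\eta_k^3\le C(\log n+n^{1-3\alpha}).$$

Since $\nabla F$ is bounded, it suffices to treat large $N$.

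**Step 1: entropy production.** Let $q_k$ be the density obtained by running the diffusion for time $\tau$ from $X_k$. Put

$$h_k=\log q_k+2F,\qquad\mathcal G_k=\int h_kq_k,\qquad I_k=\int\|\nabla h_k\|^2q_k.$$

By the Feynman–Kac formula, $p_\tau(x,y)$ is the product of the heat kernel, $e^{F(x)-F(y)}$, and a Brownian bridge expectation. The last factor is bounded above and below and has bounded first and second derivatives. So $q_k\le C$, and $h_k$ and its first two derivatives grow at most polynomially. As $X_k$ has Gaussian tails, we may integrate by parts:

$$\int(\mathcal Lu)\,q_k=-\tfrac12\int\langle\nabla u,\nabla h_k\rangle\,q_k. \tag{D.2}$$

Let $k>k_0$ and $g=P_\tau h_k$. By (D.2), $\mathbb E\mathcal Lg(X_k)=-I_k/2$. The local Poincaré inequality states that $P_\tau h^2-(P_\tau h)^2\le CP_\tau\|\nabla h\|^2$ (Bakry et al., 2014, Section 4.7). With Lemma D.1 it gives $\mathbb E[g]_{\lambda'}(X_k)^2\le CI_k$. Then (D.1) gives $\mathbb E[g]_{2\lambda'}(X_{k-1})^2\le CI_k$.

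Now use $\mathrm{KL}(q_{k-1}\|q_k)\ge0$, and then both parts of Lemma D.2 for a single step with $s=0$:

$$\mathcal G_k-\mathcal G_{k-1}\le\int h_k(q_k-q_{k-1})=\eta_k\mathbb E\mathcal L_{\eta_k}g(X_{k-1})\le-\tfrac12\eta_kI_k+C\eta_k^2\sqrt{I_k}\le-\tfrac14\eta_kI_k+C\eta_k^3.$$

We have $\mathcal G_{k_0}\le C$. The maximum entropy bound gives $\mathcal G_n\ge2\,\mathbb EF(X_n)-C\log n$. Therefore

$$\mathbb EF(X_n)+\sum_{k_0<k\le n}\eta_kI_k\le C\Sigma_n. \tag{D.3}$$

**Step 2: an uncertainty relation.** Let $\phi=-\mathcal LF=\|\nabla F\|^2-\frac12\operatorname{tr}\nabla^2F$ and $a_n=\mathbb E\phi(X_n)$. We show that for large $n$,

$$|a_{n+1}-a_n|\le C\sqrt{\Sigma_n}/n. \tag{D.4}$$

For $n/2\le k\le n$, put

$$u_k=\Pi_{k,n}\phi,\qquad V_k^2=\mathbb E[u_k]_\lambda(X_k)^2,\qquad A_k=\mathbb E\mathcal L_{\eta_{k+1}}u_k(X_k).$$

All sums in this step run over that range of $k$. Note that $a_{n+1}-a_n=\eta_{n+1}A_n$.

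If $\eta_{k+1:n}<1$, then $V_k\le C$, by differentiating the recursion. Otherwise let $l$ be the first index with $\eta_{k+1:l}\ge1$. Lemma D.1 gives $V_k^2\le C\,\mathbb E(u_l(X_l)-u_k(X_k))^2$. The martingale $u_k(X_k)$ is bounded. When we multiply by $\eta_k$ and sum, each of its squared increments receives total weight at most $C$. Hence

$$\sum_k\eta_kV_k^2\le C. \tag{D.5}$$

We first bound $A_k$ on average. Let $k'$ be the largest index with $\eta_{k'+1:k}\ge\tau$. By Lemma D.2 and (D.1), $A_k$ differs from $\int(\mathcal Lu_k)q_{k'}$ by at most $C\eta_nV_k$. By (D.1) again, $\int\|\nabla u_k\|^2q_{k'}\le CV_k^2$. So (D.2) gives

$$|A_k|\le C(\sqrt{I_{k'}}+\eta_n)V_k.$$

For large $n$ we have $k'\ge n/4$. All the step sizes involved are then comparable, and the map $k\mapsto k'$ has bounded multiplicity. By (D.3), (D.5) and Cauchy–Schwarz, $\sum_k\eta_k|A_k|\le C\sqrt{\Sigma_n}$. Thus some $k$ satisfies $|A_k|\le C\sqrt{\Sigma_n}/(n\eta_n)$.

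We next compare different $k$. The operator $\mathcal L_{\eta_{k+1}}$ commutes with $\Pi_{\eta_{k+1}}$, so

$$A_{k+1}-A_k=\mathbb E(\mathcal L_{\eta_{k+2}}-\mathcal L_{\eta_{k+1}})u_{k+1}(X_{k+1}).$$

Since $|\eta_{k+2}-\eta_{k+1}|\le C\eta_n/n$, Lemma D.2 and (D.5) give

$$\sum_{k<n}|A_{k+1}-A_k|\le\frac Cn\sum_k\eta_kV_k\le\frac{C\sqrt{n\eta_n^3}}{n\eta_n}\le\frac{C\sqrt{\Sigma_n}}{n\eta_n}.$$

Hence $|A_n|\le C\sqrt{\Sigma_n}/(n\eta_n)$, which is (D.4).

**Step 3: conclusion.** Lemma D.2 applied to $F$ gives $\mathbb EF(X_{n+1})\le\mathbb EF(X_n)-\eta_{n+1}a_n+C\eta_{n+1}^2$. Sum this over $N\le n<N+w$, where $w\le N$. Using $F\ge0$, (D.3) and (D.4), we obtain

$$a_N\le C\Big(\frac{\Sigma_N}{w\eta_N}+\eta_N+\frac{w\sqrt{\Sigma_N}}N\Big).$$

Choose $w=\lceil(N\sqrt{\Sigma_N}/\eta_N)^{1/2}\rceil$, which is at most $N$ for large $N$. Then

$$a_N\le C\Big(\frac{\Sigma_N^{3/2}}{N\eta_N}\Big)^{1/2}+C\eta_N\le C\big(N^{(1-7\alpha)/4}+N^{-(1-\alpha)/2}\log N+N^{-\alpha}\big).$$

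In the original units, $a_N$ is a fixed positive multiple of $\mathbb E[\|\nabla F\|^2-\frac12\delta_0^2\operatorname{tr}\nabla^2F](X_N)$. The claim follows from $\operatorname{tr}\nabla^2F\le C_*d$. ∎

### D.3 Proof of Theorem 6.2 b)

Apply (1.3) with a small constant $L$ that does not depend on $N$. In the new units, use Lemma 5.2 with

$$\sigma=c_1^{-1},\qquad h=\frac{C_*}{4\delta_0\sqrt L},\qquad r=\log N,\qquad\gamma=\frac\kappa{r^2},\qquad R=\frac r\kappa.$$

Here $t\asymp N^{1-\alpha}$ and $\kappa\asymp N^{-\alpha}$, so the hypotheses hold for small $L$ and large $N$.

Let $G$ be a smooth function that vanishes on $(-\infty,-R-1]$, with $0\le G'\le\gamma$, $G'=\gamma$ on $[-R,\infty)$, and higher derivatives of size $O(\gamma)$. Define

$$F(x)=U(x)+G(x)-\int_{-\infty}^xg,\qquad f(x,\pm1)=F(x)\pm\sigma\int_0^xs.$$

Then $F(0)\le\gamma(R+1)\to0$. On $[c\kappa t,\infty)$, which contains the support of $g$, we have

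$$G\ge c\gamma\kappa t\asymp\frac{N^{1-3\alpha}}{\log^2N},\qquad\text{whereas}\qquad\int g=O\big(N^{(1+\alpha)/2}\log N\big).$$

Since $\alpha<1/7$, it follows that $F\ge0$ for large $N$.

In the original units, the first derivative of $f$ is at most $\delta_0\sqrt L(2h+1+\sigma)$ in absolute value. The $j$-th derivative is at most $C\delta_0^2(\sqrt L/\delta_0)^j$ for $2\le j\le8$. Both bounds are at most $C_*$ when $L$ is small, so Assumption 6.1 holds.

As long as the chain stays in $[-R,\infty)$, it is the chain of Lemma 5.2. So with probability at least $1-C/r^2-C/r$, which tends to one, the gradient at $X_N$ exceeds $\delta_0\sqrt L\,h=C_*/4$ in norm. ∎
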